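\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\tO}{\widetilde O}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{Frame}[1]
 {\begin{mdframed}[frametitle={#1},frametitlerule=true,nobreak=true]}
 {\end{mdframed}}

\title{Exact Distributed Clustering with Outliers:\\
The Communication Threshold of Perturbation Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $s$ machines holding $n$ points can compute the \emph{exact} optimal
$k$-median or $k$-means clustering with $z$ outliers without exchanging their
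data. Awasthi, Bakshi, Balcan, White and Woodruff showed that $\Omega(sk+z)$
communication is needed however stable the input is. Their matching algorithm
assumes large clusters and may mislabel a fraction of the points.

We answer the question for perturbation resilient instances in general metrics.
For every fixed resilience $\gamma>2$, a polynomial time algorithm with
$\tO(sk+z)$ communication labels every point and every outlier correctly, with no
assumption on the cluster sizes. For every $\gamma<2$, even labeling $76\%$ of the
points correctly requires $\Omega(n)$ bits, with three clusters and no outliers.

For $k$-median we also decide the critical case $\gamma=2$, where a second
algorithm uses $s\cdot\mathrm{poly}(k,\log n)+\tO(kz)$ communication. Thus exact
$k$-median clustering has communication polylogarithmic in $n$ if and only if
$\gamma\ge2$.
\end{abstract}

\section{Introduction}

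An objective such as $k$-median or $k$-means is usually a means of finding a
partition. The user wants to know which records belong together and which are
noise. When the records are spread over $s$ machines, a solution of nearly optimal
cost can be found with little communication \cite{BEL,GLZ}. Its partition,
however, may be wrong. For instance, a small cluster can be lost entirely at a
negligible increase in cost.

Stability assumptions address this problem. The most studied one is
\emph{$\gamma$-perturbation resilience} \cite{BiluLinial,ABS12}, which says that
the optimal partition survives when distances are stretched by factors of at most
$\gamma$. On one machine, $2$-perturbation resilient instances can be solved
exactly in polynomial time \cite{AMM}, even with outliers \cite{CG}. These
algorithms build a minimum spanning tree of all $n$ points, so they give no
saving in communication.

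Awasthi et al.\ \cite{ABBWW} studied stability and outliers in the distributed
setting. Under approximation stability and a lower bound on the cluster sizes,
they recover most of the optimal partition with $\tO(sk+z)$ communication. They
also prove an $\Omega(sk+z)$ lower bound for several notions of stability,
including perturbation resilience, for which they give no algorithm. This leaves
a basic question. Does stability allow the optimal partition itself to be computed
with this much communication, and if so, how much stability is needed?

\subsection{Our contributions}

We minimize the sum of $p$-th powers of distances for a fixed $p\ge1$. This covers
$k$-median ($p=1$) and $k$-means ($p=2$).

\begin{enumerate}
\item In Section \ref{sec:above}, we compute the exact optimal clustering of a
$(2+\epsilon)$-perturbation resilient instance with $z$ outliers, using
$\tO(sk/\epsilon^{p+3}+z)$ communication. The algorithm takes polynomial time and
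$O(\log^2n)$ rounds. The cluster sizes and the value of $z$ are arbitrary.

\item In Section \ref{sec:two}, we solve $2$-perturbation resilient $k$-median
exactly with $s\cdot\mathrm{poly}(k,\log n)+\tO(kz)$ communication. Both
structural facts behind the first algorithm fail at $\gamma=2$. The machines must
now search for centers and for small clusters that random samples miss.

\item In Section \ref{sec:lb}, we prove an $\Omega(n)$ lower bound for every
$\gamma<2$. It holds on tree metrics with $k=3$, $z=0$ and constant $s$, even if
any fixed fraction $\delta<1/4$ of the points may be mislabeled. We also verify
that the terms $sk$ and $z$ are necessary for every $\gamma$, so the first
algorithm is optimal up to logarithmic factors and the length of a word.
\end{enumerate}

As in \cite{ABS12,BL,ABBWW}, perturbed distances need not satisfy the triangle
inequality. Our algorithms are not proved under the weaker assumption of
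\emph{metric} perturbation resilience used in \cite{AMM,CG}. At $\gamma=2$
exactly, we leave open the case $p>1$ and the optimal dependence on $k$.

\subsection{Related Work}

Exact polynomial time algorithms were given for resilience $3$ by Awasthi, Blum
and Sheffet \cite{ABS12}, for $1+\sqrt2$ by Balcan and Liang \cite{BL}, and for
$2$ by Angelidakis, Makarychev and Makarychev \cite{AMM}. Chekuri and Gupta
\cite{CG} extended the model and the last algorithm to outliers. Agarwal et al.\
\cite{ACMTW} obtain near-linear time in fixed dimension for resilience
$2+\sqrt3$. For $k$-center, Balcan, Haghtalab and White \cite{BHW} show that $2$
is the threshold for polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Our lower
bound concerns communication and is unconditional.

For worst-case distributed clustering, Guha, Li and Zhang \cite{GLZ} approximate
the cost with $\tO(sk+z)$ communication, and Guo and Li \cite{GL} remove the
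dependence on $z$ by discarding slightly more outliers. Recent work gives nearly
tight bounds for distributed Euclidean coresets \cite{CWWZ} and for coresets with
outliers \cite{HLW}. These guarantees concern the cost, and do not identify the
optimal partition.

We use several earlier ideas. Our last step is the spanning tree dynamic program
of \cite{AMM,CG}, run on a summary with costs estimated by sensitivity sampling
\cite{FL}. Our outer loop is the successive sampling of Mettu and Plaxton
\cite{MP}, which was adapted to outliers in \cite{CAZ}. Perturbing an instance so
that an approximate center becomes optimal appears in \cite{BHW}. Lemma
\ref{lem:split} is in the spirit of weak deletion stability \cite{ABS10}.

\section{Preliminaries}

The input is a set $V$ of $n$ points in a metric $d$. Distinct points may be at
distance zero. Let $B(x,r)=\{v\in V:d(v,x)\le r\}$ and $A-w=A\setminus\{w\}$.
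Define
\[
\cost(A,x)=\sum_{v\in A}d(v,x)^p,\qquad \cost(A)=\min_{x\in A}\cost(A,x),
\]
and let $\|A,x\|$ and $\|A\|$ be their $p$-th roots. The triangle inequality and
Minkowski's inequality give
\begin{equation}\label{eq:close}
|A|^{1/p}\,d(x,y)\le\|A,x\|+\|A,y\|.
\end{equation}
A \emph{clustering} partitions $V$ into $k$ nonempty clusters and a set of $z$
outliers. Its cost is the sum of the costs of its clusters.

\begin{definition}(\emph{perturbation resilience.})
A \emph{$\gamma$-perturbation} of $d$ is a symmetric function $d'$ with
$d\le d'\le\gamma d$. An instance is \emph{$\gamma$-perturbation resilient} if one
clustering, including its set of outliers, is the unique optimum under every
$\gamma$-perturbation. The optimal centers may depend on $d'$.
\end{definition}

We denote the optimal clusters by $C_1,\dots,C_k$ and the optimal cost by $\OPT$.
The words \emph{cluster}, \emph{inlier} and \emph{outlier} refer to this
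clustering unless we say otherwise. Fix an optimal center $c_i$ of each $C_i$, and
put $r_v=d(v,c_i)$ for $v\in C_i$. We assume $k<n-z$, since otherwise uniqueness
forces $z=0$ and all clusters are singletons.

We work in the coordinator model. The points are divided arbitrarily among $s\le n$
machines, each of which exchanges messages with a coordinator. At the end, each
machine labels its own points with a cluster index or as outliers. We ask for the
partition because optimal centers cannot be found cheaply: for $k=1$ and $z=0$
every instance is resilient, and finding the best center in a uniform metric
solves set disjointness.

Upper bounds count words, where a word holds a point or a number. Distances can be
computed from the descriptions of the points, and nonzero distances lie in
$[1,\mathrm{poly}(n)]$ after scaling. Constants may depend on $p$, and $\tO$ hides
powers of $\log n$. Every random step below fails with probability $n^{-C}$ for a
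constant $C$ of our choice, so we analyze the algorithms assuming that none fails.

Suppose each machine knows which of its points lie in a set $S$. The coordinator
can draw $N$ uniform samples from $S$ with $O(s+N)$ words. If each point has a
locally known key, it can find the key of any given rank by randomized selection,
with $O(s\log n)$ words and $O(\log n)$ rounds. Ties are broken by identifiers.

\section{The Structure of Perturbation Resilience with Outliers}\label{sec:struct}

In Sections \ref{sec:struct}--\ref{sec:two}, the instance is $\gamma$-perturbation
resilient with $2\le\gamma\le3$. Since we cannot find the optimal centers, we
first identify other points that separate the clusters equally well.

\begin{definition}(\emph{hub.})
A point $x\in C_i$ is a \emph{hub} if for every $v\in C_i-x$ there is a
$\gamma$-perturbation $d'$ of the distances within $C_i$ under which $x$ is an
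optimal center of $C_i$ and $d'(v,x)\ge2d(v,x)$.
\end{definition}

The center $c_i$ is a hub, by taking $d'=2d$. Every hub $x$ of $C_i$ satisfies
$\cost(C_i,x)\le\gamma^p\cost(C_i)$. The next lemma extends to hubs the properties
of optimal centers proved in \cite{ABS12,AMM,CG}.

\begin{lemma}\label{lem:sep}
Choose any hubs $x_1,\dots,x_k$ of $C_1,\dots,C_k$, and let $v\in C_i$.
\begin{itemize}
\item[(a)] $d(v,x_j)>2d(v,x_i)$ for all $j\ne i$.
\item[(b)] $d(o,x_j)>2d(v,x_i)$ for all outliers $o$ and all $j$.
\item[(c)] $d(o,w)>d(v,x_i)$ for all outliers $o$ and all inliers $w$.
\item[(d)] $d(v,w)>d(v,x_i)$ for all $w\notin C_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v\ne x_i$. Perturb the distances within each cluster so that its hub is an
optimal center and $d'(v,x_i)\ge2d(v,x_i)$, and leave all other distances alone.
Moving $v$ to $C_j$ must increase the cost, which gives (a). So must discarding
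$v$ and adding $o$ to $C_j$, which gives (b).

For $v=x_i$ we only need the distances to be positive. In (b) this follows from
the previous case, because some cluster has two points. In (a), if $d(x_i,x_j)=0$,
the previous case shows that $C_i$ and $C_j$ are singletons. We could then merge
them and split a non-center point off another cluster without increasing the
cost, a contradiction.

For (c), let $R$ be the largest distance from an inlier to its chosen hub. By (b),
$d(o,w)>2R-R\ge d(v,x_i)$. This also proves (d) when $w$ is an outlier. If
$w\in C_j$, put $a=d(v,x_i)$, $b=d(w,x_j)$ and $t=d(v,w)$. By (a), $2a<t+b$ and
$2b<t+a$, so $a<t$.
\end{proof}

By (a) and the triangle inequality,
\begin{equation}\label{eq:radius}
r_v<d(c_j,c_l)\qquad\text{for all }v\in C_j\text{ and }l\ne j.
\end{equation}
For $k\ge2$, let $t_j>0$ be the distance from $C_j$ to the nearest other cluster
$C_l$, and define
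\[
\Delta_j=|C_j|\,(6t_j)^p .
\]
By (d), $d(c_j,c_l)<3t_j$, so by \eqref{eq:radius} all of $C_j$ lies within $6t_j$
of $c_l$. Hence \emph{dissolving} $C_j$, that is, assigning its points to $c_l$,
costs at most $\Delta_j$. Also $\cost(C_j)\le\Delta_j$.

Dissolving a cluster frees a center, which can be used to split another cluster.
A small cluster close to a neighbor therefore constrains every other cluster.

\begin{lemma}\label{lem:split}
Let $i\ne j$ and $y\in V-c_i$. Let $A\subseteq C_i-c_i$ satisfy $d(v,y)\le2r_v$
for all $v\in A$. Then, with $K=8\cdot6^p$,
\[
g(A):=\sum_{v\in A}\bigl(\gamma^pr_v^p-d(v,y)^p\bigr)\le K\Delta_j .
\]
\end{lemma}

\begin{proof}
Assume $A\ne\emptyset$, and suppose first that $y\notin C_i$. By Lemma
\ref{lem:sep}(a), $y$ is not one of the centers. Stretch the distances within
$C_i$ by $\gamma$. Form a new cluster $A\cup\{y\}$ centered at $y$, and dissolve
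what remains of $C_j$. If $y$ was an outlier, discard one point of $C_j$ in its
place. The cost changes by at most $\Delta_j-g(A)$, so $g(A)<\Delta_j$.

Now let $y\in C_i$. Put $W=\cost(C_i)$ and $\beta=2^{-p}/8$. If
$\beta W\le\Delta_j$, then $g(A)\le\gamma^pW\le K\Delta_j$. So assume
$\beta W>\Delta_j$. Every $v\in C_i$ has $r_v^p<\Delta_j<\beta W$, since otherwise
we could make $v$ a singleton and dissolve $C_j$. Thus $A$ can be partitioned into
at most $1/\beta+1\le K$ groups $A'$ with $\cost(A',c_i)\le2\beta W$. It suffices
to show $g(A')<\Delta_j$ for each group.

Split $C_i$ into $A'\cup\{y\}$, centered at $y$, and the rest, centered at $c_i$.
Keep the distance from each point to its center in this split, and stretch all
other distances within $C_i$ by $\gamma$. As $\cost(A',y)\le W/4$, the split costs
at most $5W/4$. By resilience, it saves less than $\Delta_j$ compared with the
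best single center of $C_i$ under this perturbation.

For any $w\in C_i-c_i$, the unstretched pairs contribute at most $W/4$ to
$\cost(C_i,w)$. Indeed they contribute $\cost(A',y)$ if $w=y$, and otherwise a
single term of at most $(2r_w)^p$. So the perturbed cost of center $w$ is at least
$\gamma^p\cdot3W/4\ge3W/2$, and the split saves at least $W/4>\Delta_j$ compared
with $w$. The best single center must therefore be $c_i$. Compared with $c_i$, the
split saves at least $g(A')$.
\end{proof}

\section{Distributed Perturbation Resilience with Outliers}\label{sec:above}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$. Given a $(2+\epsilon)$-perturbation resilient instance with
$z$ outliers, Algorithm 2 outputs the optimal clustering with high probability.
It uses $\tO(sk/\epsilon^{p+3}+z)$ communication, $O(\log^2n)$ rounds and
polynomial time.
\end{theorem}

The algorithm finds two sets. The first, $F$, has $\tO(k)$ points and is sent to
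every machine. The second, $U$, has $O(z)$ points and is sent only to the
coordinator. Each cluster will have good centers in $F$ or lie entirely in $U$.
The second alternative lets us avoid telling small clusters from groups of
outliers until the very end.

We first show that two such sets determine the optimum. This step is used again in
Section \ref{sec:two}, so we state it for any $\gamma\in[2,3]$ and any parameter
$0<\xi\le1/100$. Put $\kappa=\xi^p$ and $\mu=1+3\xi$.

\begin{definition}(\emph{served cluster.})
A set $F\subseteq V$ \emph{serves} a cluster $C$ if either $C\subseteq F$, or all
of the following hold: $|C|>2/\kappa$, the set $F$ contains a hub of $C$, and
\begin{equation}\label{eq:served}
\text{for every }w\in C\text{ there is }x\in F\cap C\text{ with }
\|C-w,x\|\le\gamma\mu^{-3}\|C-w\|.
\end{equation}
A pair $(F,U)$ is \emph{valid} if every cluster is served by $F$ or contained in
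$U$.
\end{definition}

\begin{Frame}{Algorithm 1: Clustering from a Valid Pair}
\texttt{Input:} A valid pair $(F,U)$, with $F$ known to all machines.
\begin{enumerate}
\item Let $H$ consist of $F$, $U$, and the $z$ other points farthest from $F$ (all
other points, if there are fewer). Send $H$ to the coordinator.
\item Assign each point outside $H$ to its nearest point $f\in F$. Call the points
assigned to $f$ the \emph{cell} $P_f$.
\item Each machine sends the size and a weighted sample of its part of each cell.
The coordinator estimates $\cost(P_f,x)$ for all $f\in F$ and $x\in H$.
\item The coordinator builds a minimum spanning tree of $H$, in which each
$f\in F$ also stands for $P_f$. It chooses $k$ disjoint subtrees standing for
$n-z$ points in total, and a center in each, with minimum estimated cost.
\end{enumerate}
\texttt{Output:} The labels of $F$ go to all machines, and the other labels of $H$
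go to their owners. Points in $P_f$ take the label of $f$.
\end{Frame}

\begin{lemma}\label{lem:finish}
Algorithm 1 outputs the optimal clustering with high probability. It uses
$\tO(s+s|F|/\xi^2+|U|+z)$ communication, $O(\log n)$ rounds and polynomial time.
\end{lemma}

\begin{proof}
\emph{The optimal clustering is feasible in step 4.} Let $v\in P_f$. If $v$ is an
inlier, its cluster is served and has a hub in $F$. By Lemma \ref{lem:sep}(d), $f$
is in the same cluster. Suppose that $v$ is an outlier and $f$ is an inlier. By
Lemma \ref{lem:sep}(c), $v$ is farther from $F$ than every inlier outside $U$. Then
the $z$ points added in step 1 are all outliers, and $v$ is one more, which is
impossible. So every point of $P_f$ has the same optimal label as $f$.

The set $H$ contains a hub $x$ of each $C_i$. For $v\in(H\cap C_i)-x$, the first
edge of the tree path from $v$ to $x$ has length at most $d(v,x)$. By Lemma
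\ref{lem:sep}(d), it stays in $C_i$. Hence $H\cap C_i$ is a subtree.

\emph{The estimates.} Let $P$ be one machine's part of a cell, and let $a$ be an
optimal center of $P$. The machine samples $v\in P$ with probability
\[
\pi(v)=\frac1{2|P|}+\frac{d(v,a)^p}{2\cost(P)},
\]
or uniformly if $\cost(P)=0$. For any $x\in V$ we have $\|P\|\le2\|P,x\|$, by
using the point of $P$ nearest to $x$ as a center. Together with
\eqref{eq:close} and $d(v,x)\le d(v,a)+d(a,x)$, this gives
$d(v,x)^p/\pi(v)=O(\cost(P,x))$. By a Chernoff bound, $O(\xi^{-2}\log n)$ samples
estimate $\cost(P,x)$ within a factor $1\pm\xi$ for all $x\in V$.

The coordinator adds these estimates over the machines and multiplies by
$\mu^p/(1-\xi)$. The result is $\lambda_{f,x}^p\cost(P_f,x)$ for some
$\lambda_{f,x}\in[\mu,\mu^2]$. For points of $H$ it uses exact distances. So step 4
minimizes the cost under the distances
\[
e(v,x)=\begin{cases}d(v,x)&v\in H,\\ \lambda_{f,x}\,d(v,x)&v\in P_f,\end{cases}
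\qquad(x\in H).
\]
The dynamic program of \cite{AMM,CG} does this in polynomial time. Its state at a
tree node is the center of that node (or the label ``outlier''), the number of
clusters below it, and the number of points of $V$ discarded below it.

\emph{The estimates do not change the optimum.} Let $\mathcal S$ be the output,
and let $\sigma(v)\in H$ be the center it assigns to each point $v$ that it keeps.
Define a $\gamma$-perturbation $d'$ by giving each pair $\{v,\sigma(v)\}$ the
length $e(v,\sigma(v))$ and stretching all other pairs by $\gamma$. Put
\[
E_i=\min_{x\in H\cap C_i}\sum_{v\in C_i}e(v,x)^p .
\]
By feasibility, $\mathcal S$ costs at most $\sum_iE_i$ under $d'$. We show that
every $y\in C_i$ costs at least $E_i$ as a center of $C_i$ under $d'$. Then
$\mathcal S$ is optimal under $d'$, and resilience finishes the proof.

If $y\in H$, then $d'(v,y)\ge e(v,y)$ for every $v$, and we are done. If
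$y\notin H$, then $|C_i|>2/\kappa$ and \eqref{eq:served} holds for $C_i$. The only
pair containing $y$ that may not be stretched by $\gamma$ is $\{y,\sigma(y)\}$,
and it is stretched by at least $\mu$. Let $w=\sigma(y)$ if this point exists and
lies in $C_i$, and otherwise let $w$ be any point of $H\cap C_i$. Put
\[
a=\|C_i-w,y\|,\qquad b=d(w,y),\qquad
Y=\bigl((\gamma a/\mu)^p+b^p\bigr)^{1/p}.
\]
The cost of $y$ under $d'$ is at least $(\gamma a)^p+(\mu b)^p=(\mu Y)^p$.

Take $x$ from \eqref{eq:served} for this $w$, so that
$\|C_i-w,x\|\le\gamma\mu^{-3}a$. Applying \eqref{eq:close} to $C_i-w$ gives
$d(x,y)\le4\xi a$. As $w\in H$, we have $e(w,x)\le b+4\xi a$. Therefore
\[
E_i^{1/p}\le\bigl((\gamma a/\mu)^p+(b+4\xi a)^p\bigr)^{1/p}
\le Y+4\xi a\le\mu Y,
\]
where the last step uses $Y\ge\gamma a/\mu\ge4a/3$.
\end{proof}

For the rest of this section let $\gamma=2+\epsilon$ and $\xi=\epsilon/100$. Two
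facts hold because $\gamma>2$. Hubs are plentiful, and every cluster is expensive
to dissolve.

\begin{lemma}\label{lem:core}
For each cluster $C$ there are at most $|C|+1$ subsets of $C$, each of size at
least $\kappa|C|/2$, such that any $F$ meeting all of them serves $C$.
\end{lemma}

\begin{proof}
If $|C|\le2/\kappa$, take the singletons. Otherwise, let $A$ be $C$ or one of the
sets $C-w$, and put $m=|A|\ge1/\kappa$. Let $c$ be an optimal center of $A$, and
let the \emph{core} $G$ of $A$ be its $\lceil\kappa m\rceil\le2\kappa m$ points
nearest to $c$. Our subsets are these cores.

Fix $x\in G$ and $v\in A$. At least $m/2$ points are as far from $c$ as $x$ is, so
$d(x,c)\le(2/m)^{1/p}\|A\|$. Consider the vector $(d(u,x))_{u\in A}$ with its entry
at $v$ doubled. Its entry at $u$ is at most $2d(u,c)$ for $u\notin G\cup\{v\}$,
and at most $2d(u,c)+2d(x,c)$ for the other $u$, of which there are at most
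$3\kappa m$. Its $\ell_p$ norm is therefore at most
\begin{equation}\label{eq:core}
2\|A\|+2(6\kappa)^{1/p}\|A\|\le(2+12\xi)\|A\|.
\end{equation}
Since $\gamma\mu^{-3}\ge\gamma(1-9\xi)\ge2+12\xi$, this proves \eqref{eq:served}.

It remains to show that $x$ is a hub when $A=C$. Given $v\ne x$, double $d(v,x)$,
keep the other distances to $x$, and stretch all remaining distances in $C$ by
$\gamma$. The $p$-th root of the cost of $x$ is bounded by \eqref{eq:core}. For
$y\ne x$, \eqref{eq:close} gives $d(x,y)\le4\xi\|C,y\|$. So the $p$-th root of the
cost of $y$ is at least
$\gamma\|C-x,y\|\ge\gamma(1-4\xi)\|C\|\ge(2+12\xi)\|C\|$.
\end{proof}

\begin{lemma}\label{lem:weight}
If $k\ge2$, then $\epsilon\,\OPT\le kK\Delta_j$ for every $j$.
\end{lemma}

\begin{proof}
For $i\ne j$ with $|C_i|\ge2$, apply Lemma \ref{lem:split} with $A=C_i-c_i$ and
with $y$ the point of $A$ nearest to $c_i$. It gives
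$\epsilon\cost(C_i)\le(\gamma^p-2^p)\cost(C_i)\le K\Delta_j$. Sum over $i$, using
$\cost(C_j)\le\Delta_j$.
\end{proof}

We now shrink $U$ by half in each phase. A point is deleted only if it lies in a
small ball containing many points of $U$. This protects the clusters that are
still too small to be sampled. Set $\theta=\epsilon/(4K\cdot18^pk)$ and
$N=\Theta(\log n/(\kappa\theta))$.

\begin{Frame}{Algorithm 2: Distributed Clustering under
$(2+\epsilon)$-Perturbation Resilience}
\texttt{Input:} Distributed points $V$, parameters $k,z,\epsilon$.

\noindent Set $U=V$ and $F=\emptyset$. While $u:=|U|>8z$:
\begin{enumerate}
\item Add $N$ uniform samples from $U$ to $F$, and send them to all machines.
\item For each $f\in F$, compute and announce the distance $\rho_f$ from $f$ to
its $\lceil\theta u\rceil$-th nearest point of $U$.
\item Delete from $U$ the $\lceil u/2\rceil$ points with the smallest values of
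$\phi(v)=\min_{f\in F}\max\{\rho_f,d(v,f)\}$.
\end{enumerate}
\texttt{Output:} The result of Algorithm 1 on $(F,U)$.
\end{Frame}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that $(F,U)$ stays valid. By Lemma \ref{lem:core}, step 1 serves every
cluster that is contained in $U$ and has at least $\theta u$ points. So after
step 1, every unserved cluster has fewer than $\theta u$ points. We must show that
step 3 deletes none of these points.

Choose a hub $x_i\in F$ for each served cluster $C_i$. Fewer than $\theta u$ points
$v\in U$ have $d(v,x_i)<\rho_{x_i}$, and every other point of $C_i\cap U$ has
$\phi(v)\le d(v,x_i)$. Thus all but $k\theta u+z\le u/4$ points of $U$ lie in a
served cluster $C_i$ and satisfy $\phi(v)\le d(v,x_i)$.

Let $\rho$ be the largest value of $\phi$ among the deleted points. At least $u/2$
points of $U$ have $\phi(v)\ge\rho$, so at least $u/4$ inliers are at distance at
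least $\rho$ from their chosen hubs. This has two consequences. By Lemma
\ref{lem:sep}(c), no outlier is within $\rho$ of an inlier. And since hubs have
cost at most $3^p$ times optimal,
\begin{equation}\label{eq:rho}
u\rho^p\le4\cdot3^p\,\OPT .
\end{equation}

Suppose a point of an unserved cluster $C_j$ is deleted. It lies in a ball
$B(f,\rho)$ with at least $\theta u>|C_j|$ points. Whether or not $f\in C_j$, some
point of $C_j$ is then within $\rho$ of a point outside $C_j$, which must be an
inlier. So $k\ge2$ and $0<t_j\le\rho$. Lemma \ref{lem:weight} and \eqref{eq:rho}
give the contradiction
\[
\epsilon\,\OPT\le kK|C_j|(6\rho)^p<kK6^p\theta u\rho^p\le\epsilon\,\OPT .
\]

There are $O(\log n)$ phases, so $|F|=\tO(k/\epsilon^{p+1})$. Each phase uses
$\tO(s|F|)$ words and $O(\log n)$ rounds, and at the end $|U|\le8z$. Lemma
\ref{lem:finish} completes the proof.
\end{proof}

\section{Distributed $2$-Perturbation Resilience with Outliers}\label{sec:two}

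\begin{theorem}\label{thm:two}
Given a $2$-perturbation resilient instance of $k$-median with $z$ outliers,
Algorithm 4 outputs the optimal clustering with high probability. It uses
$s\cdot\mathrm{poly}(k,\log n)+\tO(kz)$ communication and polynomial time.
\end{theorem}

To see what changes at $\gamma=2$, consider a \emph{star}: one center, and many
leaves at distance $1$ from it and $2$ from each other. Only the center is good
enough for \eqref{eq:served}, and a sample misses it. Moreover, the quantity $g(A)$
in Lemma \ref{lem:split} is $O(1)$ for every leaf $y$, however large the star is.
So a tiny cluster can lie beside a huge star, and some of its points can look like
leaves. We treat these two problems in turn.

Throughout this section $p=1$, $\gamma=2$, $\eta=10^{-5}$ and
$\xi=\kappa=\eta/100$. For a cluster $C$ with $m>2/\kappa$ points, define
\[
T=\cost(C)-\max_{v\in C}r_v,\qquad \exc(x)=\cost(C,x)-\cost(C).
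\]
Call $x\in C$ \emph{central} if $\exc(x)\le(1-\eta)T$. For $y\in C$, each term
$d(v,y)-r_v$ of $\exc(y)$ is at least $r_y-2r_v$ and at least $-r_y$. Using the
second bound for the farthest point and the first for all others gives
$\exc(y)\ge(m-2)r_y-2T$. Hence
\begin{equation}\label{eq:ry}
r_y\le\kappa(\exc(y)+2T).
\end{equation}
In particular, if all distances in $C$ not involving $x$ are doubled, then every
center $y\ne x$ costs at least
\begin{equation}\label{eq:rival}
2\cost(C,y)-r_x-r_y\ge2\cost(C)-r_x-2\kappa T.
\end{equation}

\begin{lemma}\label{lem:central}
If $|C|>2/\kappa$ and $F$ contains a central point $x$ of $C$, then $F$ serves $C$.
\end{lemma}

\begin{proof}
By \eqref{eq:ry}, $r_x\le3\kappa T$. Given $v\in C-x$, double $d(v,x)$ and all
distances in $C$ not involving $x$. The cost of $x$ becomes
$\cost(C)+\exc(x)+d(v,x)\le2\cost(C)-\eta T+r_x$. This is at most the right side of
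\eqref{eq:rival}, so $x$ is a hub.

Let $c$ be the center of $C$, let $w\in C$, and put $G=\cost(C-w,c)\ge T$. Then
$\cost(C-w,x)\le G+\exc(x)+r_x\le(2-97\kappa)G$. For every $y\in C$,
\eqref{eq:ry} gives $\cost(C-w,y)\ge G+\exc(y)-r_y\ge(1-2\kappa)G$. As
$2\mu^{-3}(1-2\kappa)\ge2-22\kappa$, condition \eqref{eq:served} follows.
\end{proof}

To find the center of a star, we look for a point whose ball is as full as that of
the center. Many such points may belong to other clusters. Choosing the one
\emph{nearest to a sampled leaf} keeps the search inside the right cluster.

\begin{lemma}\label{lem:search}
Let $U\subseteq V$ have $u$ points, let $0<\theta<1$, and let $Q$ consist of
$\Theta(\theta^{-2}\log n)$ uniform samples from $U$. With
$s\cdot\mathrm{poly}(1/\theta,\log n)$ communication we can find a set of
$\mathrm{poly}(1/\theta,\log n)$ points that, with high probability, serves every
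cluster $C\subseteq U$ with $|C|\ge\theta u$.
\end{lemma}

\begin{proof}
Send $Q$ to all machines. Consider every $q\in Q$, every integer $M\le|Q|$, and
every power $\nu$ of $1.005$ in $[1,\mathrm{poly}(n)]$. Among the points $x\in V$
whose ball $B(x,\nu)$ contains at least $M$ samples, find the one nearest to $q$,
if any exists. For this, each machine reports its best point. Return these points
together with $Q$.

Fix $C$, with center $c$ and $m\ge\theta u$ points. If $m\le2/\kappa$, then
$C\subseteq Q$ with high probability. Otherwise, by Lemma \ref{lem:central}, it
suffices to find a central point. Put $a=T/m$. Since $\exc(x)\le mr_x$, every
$x\in C$ with $r_x\le(1-\eta)a$ is central. If there are at least $\eta m$ such
points, $Q$ contains one.

So assume there are fewer. Then $a>0$. Summing over all points of $C$ but the
farthest,
\[
\sum_v\max\{0,r_v-(1-\eta)a\}\le T-(1-\eta)a(m-1-\eta m)\le3\eta T.
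\]
Hence at least $0.99m$ points of $C$ have $0.99a\le r_v\le1.01a$. Call these
\emph{typical}.

Take $q\in Q\cap C$ and $\nu\in[1.01a,1.02a]$, and let $M$ be the number of samples
in $B(c,\nu)$. The point $x$ found for these parameters has $d(q,x)\le d(q,c)$, so
$x\in C$ by Lemma \ref{lem:sep}(d). The sample estimates the size of
$B(y,\nu)\cap U$ within $0.005\,\theta u$ for all $y\in V$. Therefore
$|B(x,\nu)|\ge0.98m$.

Suppose $x$ is not central, so that $r_x>0.99a$. If $r_x>\nu$, then
$B(x,\nu)\subseteq C$ by Lemma \ref{lem:sep}(d), and this ball contains at least
$0.97m$ typical points. Then $r_x\le2.03a$ and
$\exc(x)\le0.03am+0.03m\cdot2.03a<0.1T$, a contradiction. Thus $r_x\le1.02a$.

The terms $d(v,x)-r_v$ of $\exc(x)$ are now at most $1.02a$, and their average
exceeds $0.99a$. So fewer than $0.06m$ of them are below $0.5a$. It follows that
at least $0.9m$ points of $C$ are at distance at least $1.49a$ from $x$. Hence
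$B(x,\nu)$ contains a set $O$ of $\lceil m/2\rceil$ points outside $C$.

Double all distances within clusters, except those involving $x$. By
\eqref{eq:rival}, every center of $C$ other than $x$ costs at least
$\cost(C)+0.99T$, while $x$ costs at most $\cost(C)+1.02T$. So centering $C$ at $x$
loses at most $0.03T$. Now assign all of $O$ to $x$.
\begin{itemize}
\item If $w\in O$ is an inlier, Lemma \ref{lem:sep}(a) applied to $x$ gives
$r_w>2r_x-\nu>0.96a$. So $w$ is not a center, and moving it saves at least
$2r_w-\nu>0.4a$.
\item If $w\in O$ is an outlier, discard in its place a new point of $C$ at
distance at least $1.49a$ from $x$. This saves at least $1.49a-\nu>0.4a$.
\end{itemize}
The savings total at least $0.2T>0.03T$, contradicting resilience.
\end{proof}

We turn to small clusters beside a star. Their points may resemble leaves, but by
\eqref{eq:radius} their \emph{centers} are farther from the center of the star
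than every leaf. We can therefore locate these centers approximately by covering
the surroundings of the star from the outside in.

Fix a point $f$. Let $\textsc{Cover}(S,r,\delta)$ return a point $x\in V-f$ that
maximizes $|B(x,r)\cap S|$ up to an additive error $\delta|S|$. To implement it,
send $O(\delta^{-2}\log n)$ samples from $S$ to all machines, and take the best
point that any machine holds.

\begin{Frame}{Algorithm 3: Isolating the Leaves of a Star}
\texttt{Input:} A set $U$, a point $f$ and a radius $\nu$.
\begin{enumerate}
\item Set $X=\emptyset$ and $Y=B(f,1.5\nu)$. Repeat $\lceil4k\ln n\rceil+1$ times:
\begin{enumerate}
\item For each integer $t\ge0$ with $2^t\le|Y|$, let $S_t$ be the $2^t$ points of
$Y$ farthest from $f$, and add $\textsc{Cover}(S_t,0.75\nu,1/(2k))$ to $X$.
\item Delete from $Y$ all points within $0.75\nu$ of $X$.
\end{enumerate}
\item Set $W=\{v\in U\cap B(f,\nu):d(v,X)>1.6\nu\}$. Repeat $64k^2$ times: add
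$x=\textsc{Cover}(W,1.6\nu,1/(64k^2))$ to $X$ and delete $B(x,1.6\nu)$ from $W$.
\end{enumerate}
\texttt{Output:} $W(f,\nu)=W$.
\end{Frame}

Let $J=O(k^2+k\log^2n)$, with $J\ge64k^2$, bound the size of $X$, and set
$\theta=\xi/(10^5kJ)$.

\begin{Frame}{Algorithm 4: Distributed $k$-median under $2$-Perturbation Resilience}
\texttt{Input:} Distributed points $V$, parameters $k,z$.

\noindent Set $U=V$ and $F=\emptyset$. While $u:=|U|>16kz+1/\theta$:
\begin{enumerate}
\item Draw $Q$, add the set given by Lemma \ref{lem:search} to $F$, and send it to
all machines.
\item Run Algorithm 3 for every $f\in F$ and every $\nu=d(f,q)$ with $q\in Q$.
\item If some $W(f,\nu)$ has at least $u/(8k)$ points, delete one such set from $U$.
\item Otherwise, among the balls centered in $F$ that contain at least $u/(4k)$
points of $U$, delete from $U$ one of smallest radius.
\end{enumerate}
\texttt{Output:} The result of Algorithm 1 on $(F,U)$.
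\end{Frame}

For the next two lemmas, suppose $(F,U)$ is valid at the start of a phase. After
step 1, every unserved cluster $C_j$ has fewer than $\theta u$ points. If such a
cluster has $t_j\le2\nu$, then $\nu>0$, and Lemma \ref{lem:split} with $K=48$ gives
\begin{equation}\label{eq:gain}
\sum_{v\in C_i}\max\{0,2r_v-d(v,y)\}\le600\,\theta u\nu
\qquad\text{for all }i\ne j\text{ and }y\ne c_i.
\end{equation}

\begin{lemma}\label{lem:sound}
Step 3 deletes no point of an unserved cluster.
\end{lemma}

\begin{proof}
Let $W=W(f,\nu)$ be the deleted set. For every $y\ne f$,
\begin{equation}\label{eq:spread}
|B(y,1.6\nu)\cap W|\le u/(32k^2),
\end{equation}
since otherwise each of the last $64k^2$ calls to \textsc{Cover} would have deleted
more than $u/(64k^2)$ points. As $z<u/(16k)$, some cluster $C_i$ has at least
$u/(16k^2)$ points in $W$. Suppose $W$ also contains a point $w$ of an unserved
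cluster $C_j$. Then $j\ne i$ and $t_j\le2\nu$.

We claim that $f=c_i$. If not, \eqref{eq:spread} with $y=c_i$ shows that at least
$u/(32k^2)$ points $v\in C_i$ have $r_v>1.6\nu$ and $d(v,f)\le\nu$. This
contradicts \eqref{eq:gain} with $y=f$.

Let $R=\max_{v\in C_i}r_v$. We have $R\ge0.75\nu$, since otherwise any
$y\in C_i-c_i$ would violate \eqref{eq:spread}. By Lemma \ref{lem:sep}(b),
$B(f,1.5\nu)$ contains no outlier. Thus $Y^*=\{y\in Y:d(y,f)>R\}$ consists of
points of other clusters. By Lemma \ref{lem:sep}(a), each is within $0.75\nu$ of
its own center.

In an iteration of step 1 of Algorithm 3 with $Y^*\ne\emptyset$, take $t$ with
$2^t\le|Y^*|<2^{t+1}$. Then $S_t\subseteq Y^*$, and some center covers a $1/k$
fraction of $S_t$. So at least $2^t/(2k)\ge|Y^*|/(4k)$ points of $Y^*$ are deleted,
and $Y^*$ is empty after the last iteration.

Finally, $r_w<\nu/2$ by Lemma \ref{lem:sep}(a). With \eqref{eq:radius} this gives
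$R<d(c_j,f)<1.5\nu$, so $c_j$ was initially in $Y^*$. Hence $d(c_j,X)\le0.75\nu$
and $d(w,X)<1.25\nu$, contradicting $w\in W$.
\end{proof}

\begin{lemma}\label{lem:complete}
Step 4 deletes no point of an unserved cluster.
\end{lemma}

\begin{proof}
Suppose the ball of step 4 has radius $\rho$ and meets an unserved cluster $C_j$.
We show that step 3 would have applied. Since $u/(4k)>z+\theta u$, the ball meets
another cluster, so $t_j\le2\rho$. Thus \eqref{eq:gain} holds for every
$\nu\ge\rho$.

Some cluster $C_i$ has $m'\ge u/(2k)$ points in $U$. It is served, so $i\ne j$. By
the minimality of $\rho$, each point of $F$ is at distance at least $\rho$ from
more than half of these $m'$ points. Applying this to a hub gives
$2\cost(C_i)\ge u\rho/(4k)$.

We claim that $c_i\in F$. If not, let $w$ be the point of $C_i-c_i$ nearest to
$c_i$, and take $x\in F$ from \eqref{eq:served}. Then $x\ne c_i$ and
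\[
\sum_{v\in C_i-w}(2r_v-d(v,x))\ge2(1-\mu^{-3})\cost(C_i-w,c_i)
\ge\xi\cost(C_i)\ge\frac{\xi u\rho}{8k},
\]
contradicting \eqref{eq:gain} with $\nu=\rho$.

Order $C_i\cap U$ by increasing $r_v$. With high probability $Q$ contains a point
$q$ whose rank is between $m'/2$ and $3m'/4$. Put $\nu=r_q\ge\rho$. Every
$y\in C_i-c_i$ has $r_y\ge0.9\nu$. Otherwise each of at least $m'/4$ points with
$r_v\ge\nu$ would contribute at least $r_v-r_y>0.1\nu$ to \eqref{eq:gain}, which is
too much.

Consider Algorithm 3 on $(c_i,\nu)$, and let $x\in X$. Each $v\in C_i-c_i$ within
$1.6\nu$ of $x$ contributes at least $0.2\nu$ to \eqref{eq:gain} with $y=x$. So
there are at most $3000\,\theta u$ such points, and
\[
|W(c_i,\nu)|\ge m'/2-1-3000J\theta u\ge u/(8k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Lemmas \ref{lem:sound} and \ref{lem:complete}, $(F,U)$ stays valid. Each phase
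deletes at least a $1/(8k)$ fraction of $U$, so there are $O(k\log n)$ phases. Each
adds $\mathrm{poly}(k,\log n)$ points to $F$ and uses
$s\cdot\mathrm{poly}(k,\log n)$ words. At the end $|U|\le16kz+1/\theta$, and Lemma
\ref{lem:finish} applies.
\end{proof}

\section{Communication Complexity Lower Bounds}\label{sec:lb}

We now show that below resilience $2$, no protocol does much better than sending
all the data. Protocols may use public randomness and must succeed with
probability $9/10$. Two clusterings without outliers are \emph{$\delta$-close} if,
after matching their labels, they differ on fewer than $\delta n$ points.

\begin{theorem}[Promise set disjointness \cite{BJKS}]\label{thm:disj}
Suppose $s\ge2$ players hold sets $X_1,\dots,X_s\subseteq[\ell]$. The sets are
promised to be pairwise disjoint, or to share exactly one element and be otherwise
disjoint. Deciding which case holds requires $\Omega(\ell/s^2)$ bits.
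\end{theorem}

\begin{theorem}\label{thm:lb}
Fix $1\le\gamma<2$ and $0<\delta<1/4$. Computing a clustering that is
$\delta$-close to optimal on $\gamma$-perturbation resilient instances requires
$\Omega(n)$ bits. This holds on a tree metric known to all machines, with $k=3$,
$z=0$ and $s=\lceil4^p\rceil$.
\end{theorem}

When $\gamma<2$, a leaf of a star can be the center of its own cluster. The only
sign of this is that several machines hold a point there. As in \cite{ABBWW}, two
heavy locations turn the presence of this cluster into a change in about half of
the labels.

\begin{proof}
Take a star with edges of length $1$. It has a \emph{shared} leaf for each
$a\in[\ell]$ and a \emph{private} leaf for each $(i,a)\in[s]\times[\ell]$. For each
$a$, machine $i$ puts one point on the shared leaf $a$ if $a\in X_i$, and on the
private leaf $(i,a)$ otherwise. Machine 1 puts a single point $c$ at the middle of
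the star. It also puts $M$ points at each of two locations $g$ and $h$, where
$M\cdot d(g,h)^p=2^p$. Thus $n=s\ell+1+2M$. Choose $M=\Theta(\ell)$ with
$M>2\delta n$. Place $g$ and $h$ at a distance $\mathrm{poly}(n)$ from the star,
large enough that no optimal cluster meets both parts.

Fix a $\gamma$-perturbation. The star receives one or two centers. If $c$ is a
center, the star can be served at cost at most $\gamma^ps\ell$. If not, it costs at
least $2^p(s\ell-2s)$. So for large $\ell$, the point $c$ is a center. Since
$\gamma<2$, a second center on a leaf attracts exactly the points on that leaf. If
there are $m$ of them, it saves between $m$ and $\gamma^pm$.

With one center, the points at $g$ and $h$ cost between $2^p$ and $(2\gamma)^p$.
With two centers, they cost zero exactly when they are split by location.

If the sets are disjoint, a second center in the star saves at most
$\gamma^p<2^p$. The unique optimum keeps the star whole and separates $g$ from
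$h$. If the sets share an element, its leaf saves at least $s\ge4^p>(2\gamma)^p$,
which is more than any other leaf saves. The unique optimum separates this leaf and
joins $g$ with $h$. In both cases the instance is $\gamma$-perturbation resilient.

In the first case, every cluster of a $\delta$-close clustering has fewer than
$M+\delta n$ points at $g$ and $h$. In the second, some cluster has more than
$2M-\delta n>M+\delta n$ of them. Machine 1 can tell these cases apart from its
labels, so Theorem \ref{thm:disj} gives $\Omega(\ell)=\Omega(n)$ bits.
\end{proof}

Finally, both terms in Theorem \ref{thm:main} are needed. This bound is due to
Awasthi et al.\ \cite{ABBWW}. We include a short proof for instances with a unique
optimum, as our definition requires.

\begin{theorem}
For every fixed $\gamma\ge1$ and every $s\ge2$, computing the optimal clustering of
$\gamma$-perturbation resilient instances requires $\Omega(sk)$ bits even when
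$z=0$, and $\Omega(z)$ bits even when $k=1$.
\end{theorem}

\begin{proof}
Let $k=3\ell$; for other $k$, add one or two distant points. Take $2\ell$ mutually
distant pairs of locations, each pair at distance $1$. Every machine has one point
at each location. For a uniformly random set $X$ of $\ell$ pairs, machine 1 adds
more than $\gamma^ps$ points at both locations. Under any perturbation, splitting a
pair with $m$ points per location saves between $m$ and $\gamma^pm$. So the unique
optimum splits exactly the pairs in $X$. Each other machine has a fixed input and
learns $X$ from its labels. By Fano's inequality, each exchanges $\Omega(\ell)$
bits in expectation.

For the second bound, let $k=1$ and $z=n-2$. Two machines hold sets of locations in
a uniform metric that share at most one element, padded with private locations to
size $\ell$ each. If the sets intersect, the two coinciding points form the only
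solution of cost zero, so the instance is resilient. Run the protocol up to its
communication bound. Then machine 1 sends a location it labeled as an inlier, and
machine 2 checks whether it holds that location. This decides disjointness with
$O(\log\ell)$ extra bits, so the protocol uses $\Omega(\ell)=\Omega(z)$ bits.
\end{proof}

\end{document}
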